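# Logarithmic Lookahead For Zero-Sum Markov Games With Long Horizons And Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless a zero-sum Markov game is assumed to mix quickly, the known bounds on the number of Bellman backups needed to solve it grow polynomially with either the horizon $1/(1-\alpha)$ or the number of states. We remove both dependences. Suppose that all transition probabilities have density at most $K$ with respect to one distribution. This standard condition implies no mixing, and it holds with $K\le d$ in every linear Markov game with $d$ features. Let $L$ be the logarithm of the horizon divided by the accuracy. We give a deterministic algorithm that finds an approximate Nash equilibrium with $K^{O(1)}L^2$ backups. Its remaining work is linear in the number of states and polynomial in $K$ and $L$. With unrestricted side computation, $O(KL^2)$ backups suffice, and $\Omega(K/\log K)$ are necessary. The key step is a clipped lookahead of logarithmic depth. We extend the algorithm to all games that satisfy Doeblin's condition, and show that this condition characterizes, up to a polynomial, the families of transition probabilities for which such bounds hold.

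## 1. Introduction

Two-player zero-sum Markov games (Shapley 1953) are the basic model for self-play and robust control. Model-based reinforcement learning in these games ends with a planning step, in which an equilibrium of a known model is computed (Zhang et al. 2020). The unit of work in planning is the *Bellman backup*, a pass over the states that solves one matrix game at each. We ask how many backups are needed when the state space $\mathcal S$ is large and the discount factor $\alpha$ is close to one. Throughout, $\epsilon$ is the accuracy and
$$L=\log_2\frac{4}{\epsilon(1-\alpha)} .$$

Value iteration needs $O(L/(1-\alpha))$ backups for any number of states. Policy iteration is the classical attempt to do better, but it does not carry over easily to games. The algorithm of Hoffman and Karp (1966) solves an MDP in every iteration, and the cheaper algorithm of Pollatschek and Avi-Itzhak (1969) can cycle (van der Wal 1978).

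Winnicki and Srikant (2023) repair the cheaper algorithm with lookahead, and show how to implement it in linear Markov games. However, their lookahead must have depth of order $(1-\alpha)^{-1}\log\frac1{1-\alpha}$. A single iteration therefore costs more than a horizon's worth of backups.

A recent line of work removes the horizon and pays for the states instead. Chen, Li and Yannakakis (2025) showed that $O(|\mathcal S|L)$ backups suffice if exponential side computation is allowed. OpenAI (2026) then gave an algorithm that runs in time polynomial in $|\mathcal S|$ and $L$; see Fearnley (2026). This settles the tabular problem, but the number of passes is now a power of the number of states.

This leaves the case that motivates function approximation, where both quantities are large. We show that both dependences can be removed at once. The right parameter is the least $K$ for which some distribution $\rho$ satisfies $P(\cdot|s,u,v)\le K\rho$ at all states and actions. One always has $K\le|\mathcal S|$, and $K$ can stay fixed as $|\mathcal S|$ grows.

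| Method | Backups | Other computation |
|---|---|---|
| Value iteration | $O(L/(1-\alpha))$ | none |
| Winnicki and Srikant (2023) | $O(L/(1-\alpha))$ | policy evaluation |
| Chen, Li and Yannakakis (2025) | $O(\lvert\mathcal S\rvert L)$ | exponential in $\lvert\mathcal S\rvert$ |
| OpenAI (2026) | $\mathrm{poly}(\lvert\mathcal S\rvert,L)$ | $\mathrm{poly}(\lvert\mathcal S\rvert,L)$ |
| **Theorem 1** | $K^{O(1)}L^2$ | $\lvert\mathcal S\rvert(KL)^{O(1)}$ |
| **Theorem 2** | $O(KL^2)$ | unrestricted |
| **Theorem 5** (lower bound) | $\Omega(\min\{1/(1-\alpha),K/\log K\})$ | unrestricted |

### 1.1 Main Contributions

**Convergence With Logarithmic Lookahead.** We give a deterministic algorithm whose number of backups is independent of $|\mathcal S|$ and polylogarithmic in the horizon (Theorem 1). We also determine the optimal number of backups up to logarithmic factors (Theorems 2 and 5).

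**Linear Markov Games.** A linear Markov game with $d$ features can be solved with $d^{O(1)}L^2$ passes over its reachable states (Theorem 3). In the setting of Winnicki and Srikant, this improves the dependence on the horizon exponentially and keeps the cost linear in the number of reachable states.

**Doeblin's Condition.** Suppose only that every transition distribution has overlap at least $1/\kappa$ with one fixed distribution. Then $\kappa^{O(1)}L^3$ passes suffice (Theorem 4). Conversely, for *every* family of transition distributions whose best constant $\kappa$ is large, the number of passes must grow linearly with the horizon up to horizon $\kappa^{1/4}$ (Theorem 5).

## 2. Related Works

**Policy iteration for games.** Hansen, Miltersen and Zwick (2013) bound the iterations of strategy iteration in turn-based games by a polynomial in the size of the game and the horizon. Badger, Huang and Petrik (2026) give a convergent form of naive policy iteration whose worst-case bound matches that of value iteration.

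**Fixed points of maximum-norm contractions.** Chen, Li and Yannakakis (2025) introduced queries at balanced points. Feodorov and Haslebacher (2026) obtained subexponential time, Soleymani and Farina (2026) quasipolynomial time, and OpenAI (2026) polynomial time.

The last of these is the closest earlier work, and our Algorithm 2 adapts it, following the exposition of Fearnley (2026). From it we take bettors that guess a few coordinates, thresholds inherited from earlier queries, recursive calls that stake part of the wealth, and an analysis by reweighting and medians. That algorithm has recursion depth of order $\log|\mathcal S|$, has bettors on all tuples of coordinates, and solves convex programs in $|\mathcal S|$ variables exactly. Each of these costs a power of $|\mathcal S|$. We remove the three costs by, respectively:

- the clipped lookahead of Lemma 1;
- an analysis that needs bettors only along the walks of an expander (Lemma 5);
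- an approximate balancing procedure whose iteration count does not depend on the dimension (Lemma 6).

Our proofs do not invoke the earlier theorem.

**Bounded densities and mixing.** The condition $P\le K\rho$ is standard in the analysis of fitted value iteration (Munos and Szepesvári 2008), and $K$ is also called the pushforward coverability (Amortila, Foster and Krishnamurthy 2024). In those works it controls distribution shift, and the dependence on the horizon remains polynomial. Horizon-independent rates are classical under mixing assumptions (Puterman 1994), and are known for games with bounded return times (Akian and Gaubert 2013). We assume neither.

**Linear Markov games.** Xie et al. (2020) study learning in this model, and Winnicki and Srikant (2023) study planning. Both have polynomial dependence on the horizon.

**Lower bounds.** Our lower bound uses the familiar device of a chain of hidden keys (Nemirovski 1994). Oracle lower bounds for general contractions are also studied in arXiv:2612.31196. The main point of Theorem 5 is that it applies to every family of transition distributions.

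## 3. Model

The game has a finite state space $\mathcal S$. At state $s$, the maximizer chooses $u$ from a finite set $\mathcal U(s)$, and the minimizer simultaneously chooses $v$ from a finite set $\mathcal V(s)$. The minimizer pays $g(s,u,v)\in[0,1]$, and the next state is drawn from $P(\cdot|s,u,v)$. Payments are discounted by $\alpha\in(0,1)$.

For randomized stationary policies $(\mu,\nu)$, let $J^{\mu,\nu}\in\mathbb R^{\mathcal S}$ be the expected total payment, and let $J^*$ be the value of the game. We write $\|\cdot\|$ for the maximum norm. For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a vector $V$ together with a pair $(\mu,\nu)$ such that
$$\|V-J^*\|\le\epsilon,\qquad \Big\|\max_{\mu'}J^{\mu',\nu}-\min_{\nu'}J^{\mu,\nu'}\Big\|\le\epsilon .$$
We count backups separately from all other computation, which we measure in arithmetic operations and comparisons.

## 4. Preliminaries

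The Bellman operator is
$$TV(s)=\operatorname{val}_{u,v}\Big[g(s,u,v)+\alpha\sum_{s'}P(s'|s,u,v)V(s')\Big],$$
where $\operatorname{val}$ is the value of a matrix game. A backup is one evaluation of $T$. Policies are *greedy* for $V$ if they are optimal in these matrix games. We have $TJ^*=J^*$. Since the value of a matrix game is $1$-Lipschitz in its entries,
$$|TV(s)-TV'(s)|\le\alpha\max_{u,v}\sum_{s'}P(s'|s,u,v)\,|V(s')-V'(s')| . \tag{1}$$

Let $(\mu,\nu)$ be greedy for $V$. Each of $J^*$, $\max_{\mu'}J^{\mu',\nu}$ and $\min_{\nu'}J^{\mu,\nu'}$ is the fixed point of an $\alpha$-contraction that maps $V$ to $TV$. Each is therefore within $\|TV-V\|/(1-\alpha)$ of $V$. Hence $V$ and its greedy policies form an $\epsilon$-solution whenever
$$\|TV-V\|\le\epsilon(1-\alpha)/2. \tag{2}$$

Medians and signs of vectors are taken coordinatewise. We write $\log_+x=\max\{0,\log x\}$, where $\log$ is the natural logarithm.

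### 4.1 Motivation

A backup moves $V$ in the right direction at the states where $|V-J^*|$ is largest, and guarantees nothing elsewhere. There may be only one such state. This is why the general algorithms pay a power of $|\mathcal S|$.

Bounded densities suggest that a rare set of states should not matter, but ordinary lookahead fails to exploit this. Suppose the error is $t$ on most states and $t+R$ on a set that is entered with probability $1/4$. After one backup, the error may be about $t+R/4$ everywhere. Further backups may remove this excess only at rate $\alpha$.

We therefore need a lookahead that corrects the rare states without spreading their error, and that does so without knowing the rare set or $t$.

## 5. Convergence With Logarithmic Lookahead

The algorithm takes a distribution $\rho$ on $\mathcal S$ and a number $K\ge2$. Let $D$ be the least odd integer with $(4/3)^{D/2}\ge36K$, and set
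$$r=2^{29}+1,\quad t_0=\frac{D+5}{1-\alpha},\quad \Lambda=\frac{4t_0}{\epsilon(1-\alpha)},\quad N=\Big\lceil\frac{\Lambda}{1-\alpha}\Big\rceil,\quad H=\lceil\log_2N\rceil .$$
Thus $D=O(\log K)$ and $H=O(L+\log D)$. In the algorithms and their analysis, **all rewards are multiplied by $\Lambda$**. Then $0\le J^*\le N$, and the test (2) reads $\|TV-V\|\le2t_0$.

The first ingredient is a lookahead in which each state moves only as far as is needed to enter a shrinking band around its backed-up value.

> **Algorithm 1: Clipped lookahead, $\mathrm{Look}(V)$**
>
> 1. Let $V_0$ be $V$ clipped to $[0,N]$, and let $R_i=2^{-i}N$.
> 2. For $i=0,\dots,H-1$, set $V_{i+1}=\operatorname{median}\big(V_i,\;TV_i-R_i/4,\;TV_i+R_i/4\big)$.
> 3. Return $TV_H$.

The second ingredient chooses the vectors to which the lookahead is applied. It uses a population of bettors, each of which guesses $J^*$ at a few states.

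**Sites and walks.** Take $n=\lceil2\sqrt{|\mathcal S|}\rceil^2$ *sites*, so that $4|\mathcal S|\le n\le9|\mathcal S|$. Label each site with a pair $(s,\sigma)\in\mathcal S\times\{-1,1\}$, using every pair at least $\lceil|\mathcal S|\rho(s)\rceil$ times. Let $\Omega$ be the multiset of walks $\omega=(z_0,\dots,z_{16})$ in the expander on the sites specified in Lemma 2. We write $(s_l,\sigma_l)$ for the label of $z_l$.

**Bettors.** A *market* is a triple $(j,i,\omega)$ with $0\le i<j\le D$ and $\omega\in\Omega$. We call $j$ its level. A *bettor* $b$ is a market together with a guess $a\in\{0,\dots,N\}^{17}$, and it has wealth $w_b>0$.

Given earlier queries $V^1,\dots,V^{j-1}$, the bettor's threshold is $\tau_b=t_0$ if $i=0$, and $\tau_b=\max\{t_0,\sigma_0(V^i(s_0)-a_0)\}$ otherwise. Its estimate of the error of a vector $V$ is
$$U_b(V)=\max\Big\{\tau_b,\ \max_{1\le l\le16}\sigma_l\big(V(s_l)-a_l\big)\Big\}.$$
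We call $V$ *balanced at level $j$* if, with sums over the bettors of level $j$,
$$\sum_bw_b\big(U_b(V)-U_b(V')\big)\le r^{-D}\sum_bw_b\qquad\text{whenever }\|V'-V\|\le1. \tag{3}$$
When a query $V$ receives an answer $Y$, the bettor's payoff is
$$\operatorname{pay}_b(V,Y)=\big\lfloor U_b(V)-U_b\big(V+\operatorname{sign}(Y-V)\big)\big\rfloor\in\{-1,0,1\}.$$

> **Algorithm 2: Search with clipped lookahead**
>
> *Main loop.* Give every bettor wealth $1$. Repeat
> $$(Y,w')\leftarrow\mathrm{Search}(1;\emptyset;w/2),\qquad w\leftarrow w/2+w',$$
> until $\|TY-Y\|\le2t_0$. Output $Y/\Lambda$ and the greedy policies.
>
> *Procedure* $\mathrm{Search}(j;V^1,\dots,V^{j-1};w)$, where $w$ is defined on the levels $j,\dots,D$.
>
> If $j=D+1$, return $\mathrm{Look}(\operatorname{median}(V^1,\dots,V^D))$. Otherwise, perform $r$ rounds of the following steps.
>
> 1. Find a vector $V^j$ that is balanced at level $j$.
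> 2. Compute $(Y,w')\leftarrow\mathrm{Search}(j+1;V^1,\dots,V^j;w/r)$, passing only the levels greater than $j$.
> 3. At levels greater than $j$, set $w\leftarrow(1-1/r)w+w'$.
> 4. At level $j$, set $w_b\leftarrow w_b\big(1+\tfrac14\operatorname{pay}_b(V^j,Y)\big)$.
>
> Return the median of the $r$ answers $Y$, together with $w$.

The guesses are never enumerated. Within a market, wealth is constant on polynomially many polytopes of guesses, and only these polytopes are stored (Lemma 6).

### 5.1 Main Result

**Assumption 1.** $P(s'|s,u,v)\le K\rho(s')$ for all $s,u,v,s'$.

The best choice is $\rho(s')\propto\max_{s,u,v}P(s'|s,u,v)$, which one pass over the model computes. For example, if a controlled system on the unit cube has transition densities at most $K$, then every grid discretization satisfies the assumption with the same $K$.

Every game with $K$ states also satisfies the assumption. It therefore permits periodicity, several recurrent classes, and arbitrarily slow mixing.

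**Theorem 1.** *Under Assumption 1, Algorithm 2 returns an $\epsilon$-solution after $O(K^cL^2)$ backups, where $c$ is an absolute constant. It is deterministic and can be implemented with $|\mathcal S|(KL)^{O(1)}$ further operations.*

**Theorem 2.** *Under Assumption 1, a deterministic algorithm with unrestricted side computation returns an $\epsilon$-solution after $O(KL^2)$ backups.*

The proofs are in Appendices A and B.

**Remark (Implications Of Theorems 1 And 2).**

- For fixed $K$, the whole game is solved at the cost of one backup times a polylogarithm of the horizon and the inverse accuracy.
- Taking $K=|\mathcal S|$ recovers a bound polynomial in $|\mathcal S|$ and $L$ for all games. We do not improve the known exponent in that case.
- Our proof gives $c=140$, which we have not optimized. Theorem 1 is thus a complexity result, and Algorithm 2 is not practical as it stands.

**Proof Idea.** Assumption 1 enters only through the following lemma.

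**Lemma 1.** *If $t\ge0$ and $\rho\{s:|V(s)-J^*(s)|>t\}\le1/(4K)$, then*
$$\|\mathrm{Look}(V)-J^*\|\le\alpha t+2 .$$
*This holds even if each evaluation of $T$ has error up to $1/(H+1)$.*

The lookahead thus contracts a *quantile* of the error into a bound on the *maximum* error. Its answer points in the right direction on a $1/K$ fraction of the states, up to a constant, instead of at a single state.

A bettor that knows $J^*$ at $O(K)$ random states therefore wins most of its bets. Balance prevents the total wealth from growing, and such a bettor starts with a $2^{-O(KL)}$ share of its market. This gives Theorem 2.

The recursion lets bettors on $17$ sites play the same role. We show that a call either returns an accurate answer or greatly enriches the bettors whose guesses are correct. By Lemma 1, the recursion can stop as soon as the bad states have mass $1/(4K)$, which takes depth $O(\log K)$.

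## 6. Linear Markov Games

A game is *linear* if $P(\cdot|s,u,v)=\eta\,\phi(s,u,v)$ for known features $\phi(s,u,v)\in\mathbb R^d$ and a known matrix $\eta\in\mathbb R^{|\mathcal S|\times d}$. The entries of $\phi$ and $\eta$ may have either sign. We do not need the rewards to be linear.

As in Winnicki and Srikant (2023), suppose we are given a set $\mathcal D$ of state-action tuples whose features span all the others. Let $\mathcal R$ be the set of states reachable from $\mathcal D$ in one step. Let $A$ be the largest number of action pairs at a state.

**Theorem 3.** *An $\epsilon$-solution of a linear Markov game can be found by solving $O(d^cL^2|\mathcal R|)$ matrix games and performing $|\mathcal R|A(dL)^{O(1)}$ further operations. The solution is represented by a vector in $\mathbb R^d$, from which one matrix game gives the value estimate and both policies at any state.*

The proof is in Appendix C. For comparison, policy iteration with lookahead solves a number of matrix games of order at least $|\mathcal R|/(1-\alpha)$. Applying the tabular polynomial-time algorithm to $\mathcal R$ costs a high power of $|\mathcal R|$.

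## 7. Doeblin's Condition And Lower Bounds

Assumption 1 is restrictive when only part of the motion is noisy. For example, a self-loop of probability $1/2$ at every state forces $K\ge|\mathcal S|/2$. We now remove this restriction.

Define the *overlap* of two distributions by $\operatorname{ov}(p,p')=\sum_s\min\{p(s),p'(s)\}$. For a finite family $\mathcal P$ of distributions on $\mathcal S$, let
$$\kappa(\mathcal P)=\min_\rho\ \max_{p\in\mathcal P}\ \frac1{\operatorname{ov}(p,\rho)} .$$

**Assumption 2.** For a given distribution $\rho$ and a given $\kappa\ge2$, we have $\operatorname{ov}(P(\cdot|s,u,v),\rho)\ge1/\kappa$ for all $s,u,v$.

Assumption 1 implies Assumption 2 with $\kappa=K$. Up to a factor of two, Assumption 2 is the one-step form of Doeblin's condition (Hypothesis D in Doob 1953), which asks that $\rho(B)\le\delta$ imply $P(B|s,u,v)\le1-\delta$. It is much weaker than the minorization $P\ge\delta\rho$, which often goes by the same name and forces rapid mixing.

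We need a slightly more general kind of pass. In a *sweep*, the algorithm assigns a continuation value $q(p)$ to each possible transition distribution $p$. It then receives, for every state $s$, the number
$$\operatorname{val}_{u,v}\big[g(s,u,v)+\alpha\,q(P(\cdot|s,u,v))\big].$$
A backup is the sweep with $q(p)=p\cdot V$.

**Theorem 4.** *Under Assumption 2, an $\epsilon$-solution can be found with $\kappa^{O(1)}L^3$ sweeps and $|\mathcal S|(\kappa L)^{O(1)}$ further operations. Each of these sweeps takes one pass over the transition probabilities and one matrix game per state.*

For the converse, consider randomized algorithms that know $\mathcal S$, $\mathcal P$ and $\alpha$, and that see the game only through sweeps. Call such an algorithm *correct for $\mathcal P$* if, on every game with transition distributions in $\mathcal P$, it outputs $V$ with $(1-\alpha)\|V-J^*\|\le1/8$ with probability greater than $1/2$.

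**Theorem 5.** *Let $\alpha\ge1/2$.*

*(a) For all sufficiently large $K$, an algorithm that is correct for the point masses on $K$ states needs $\Omega(\min\{1/(1-\alpha),K/\log K\})$ sweeps in the worst case.*

*(b) Let $\mathcal P$ be any family for which $\kappa(\mathcal P)$ exceeds a suitable absolute constant. If $1/(1-\alpha)\le\kappa(\mathcal P)^{1/4}$, then an algorithm that is correct for $\mathcal P$ needs $\lfloor1/(2(1-\alpha))\rfloor$ sweeps in the worst case.*

The proofs are in Appendices D and E.

**Remark (Interpretation Of Theorems 4 And 5).** Value iteration, Theorem 2 and part (a) show that the number of backups needed under Assumption 1 is $\min\{K,1/(1-\alpha)\}$, up to logarithmic factors.

For a general family $\mathcal P$, let $C(\mathcal P)$ be the least constant such that $C(\mathcal P)L^3$ sweeps suffice for all $\alpha$ and $\epsilon$. Theorem 4 and part (b) give $C(\mathcal P)=\kappa(\mathcal P)^{\Theta(1)}$ for large $\kappa(\mathcal P)$. So, among conditions on the allowed transition distributions, Doeblin's condition is both sufficient and necessary for bounds of our kind.

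## 8. Conclusions

Planning in a zero-sum Markov game need not take a number of passes that grows polynomially with the horizon or with the number of states. With clipped lookahead of logarithmic depth, the number of passes is governed by how spread out the transition distributions are. In linear Markov games it is governed by the feature dimension.

We leave open whether the nearly optimal count of Theorem 2 can be attained with the running time of Theorem 1. It would also be useful to know whether policy evaluation, which our algorithm does not use, can replace the recursion and lead to a practical method.

## Appendix A. Proof Of Theorem 1

Let $h=\lfloor J^*\rfloor\in\{0,\dots,N\}^{\mathcal S}$. For a site $z$ labelled $(s,\sigma)$, its *error* at $V$ is
$$e_z(V)=\sigma\big(V(s)-h(s)\big).$$
Each market has one *correct* bettor, whose guess is $a_l=h(s_l)$ for all $l$. We write $\mathbb E$ for the uniform average over sites and $\mathbb E_\Omega$ for the uniform average over walks. A *density* is a nonnegative function on the sites with average $1$.

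### A.1 The Lookahead

*Proof of Lemma 1.* Let $B=\{s:|V(s)-J^*(s)|>t\}$. By Assumption 1, every transition enters $B$ with probability at most $1/4$. We show by induction that
$$|V_i-J^*|\le t+R_i\mathbf 1_B . \tag{4}$$
This holds for $i=0$, because $V_0$ and $J^*$ lie in $[0,N]$ and clipping does not increase errors. Given (4), inequality (1) yields
$$\|TV_i-J^*\|\le t+R_i/4 . \tag{5}$$
Since $\|V_{i+1}-TV_i\|\le R_i/4$, the error of $V_{i+1}$ is at most $t+R_{i+1}$ everywhere.

Now let $s\notin B$. If $V_{i+1}(s)>V_i(s)$, then
$$J^*(s)-t\le V_i(s)<V_{i+1}(s)=TV_i(s)-R_i/4\le J^*(s)+t .$$
The case $V_{i+1}(s)<V_i(s)$ is symmetric, and the case of equality is immediate. This proves (4).

As $R_H\le1$, the output has error at most $\alpha t+1$. Each step is a nonexpansive function of $V_i$. Hence errors of size $1/(H+1)$ in the $H+1$ evaluations of $T$ change the output by at most $1$. ∎

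We restate the lemma in terms of sites. Suppose $t\ge0$ and at most a $1/(36K)$ fraction of the sites have $e_z(V)>t$. A state with $|V(s)-h(s)|>t$ accounts for at least $n\rho(s)/9$ such sites, so these states have $\rho$-mass at most $1/(4K)$. Lemma 1 with $t+1$ in place of $t$ gives
$$\|\mathrm{Look}(V)-h\|\le\alpha t+4 . \tag{6}$$

### A.2 Walks And Payoffs

**Lemma 2.** *One can construct $\Omega$, with $|\Omega|\le|\mathcal S|K^{O(1)}$, so that all functions $f_0,\dots,f_{16}$ from the sites to $[0,2^{D+2}]$ satisfy*
$$\Big|\mathbb E_\Omega\prod_{l=0}^{16}f_l(z_l)-\prod_{l=0}^{16}\mathbb Ef_l\Big|\le\frac1{100}.$$

*Proof.* Since $n$ is a square, the Margulis–Gabber–Galil construction gives an explicit $8$-regular multigraph on the sites whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory et al. 2006, Theorem 8.2). Let $\Omega$ be the walks with $16$ steps in its $m$-th power, and let $G$ be the normalized adjacency matrix of that power.

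In operator norm, $G$ is within $(5\sqrt2/8)^m$ of the projection onto the constants. With the normalized inner product, the first term in the lemma equals $\langle\mathbf 1,F_0GF_1\cdots GF_{16}\mathbf 1\rangle$, where $F_l=\operatorname{diag}(f_l)$. Replacing the copies of $G$ by the projection, one at a time, gives the second term. The total change is at most $16\cdot2^{17(D+2)}(5\sqrt2/8)^m$. So $m=O(D)$ suffices, and $|\Omega|=8^{16m}n$. ∎

**Lemma 3.** *Let $b$ be a correct bettor, and let $x$ be a real number with $\|Y-h\|\le\max\{\tau_b,x\}-2$. Then*
$$\operatorname{pay}_b(V,Y)\ge\mathbf 1[\tau_b\le x-1]\Big(1-2\prod_{l\ge1}\mathbf 1[e_{z_l}(V)<x]\Big).$$

*Proof.* Let $V'=V+\operatorname{sign}(Y-V)$ and $e=\max_{l\ge1}e_{z_l}(V)$. If $e_z(V)>\|Y-h\|$, then $e_z(V')=e_z(V)-1$. Otherwise $e_z(V')\le\|Y-h\|+1$. Hence
$$U_b(V')\le\max\{\tau_b,\ e-1,\ x-1\}.$$
If $\tau_b>x-1$, the right side is at most $U_b(V)$, so the payoff is nonnegative. If $\tau_b\le x-1$ and $e\ge x$, the right side is $U_b(V)-1$, so the payoff is $1$. In the remaining case the claimed bound is $-1$. ∎

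### A.3 Targets

The objects in this subsection depend on $h$ and are used only in the analysis.

Let $p$ be a positive density and $V$ a vector. List the sites in order of decreasing $e_z(V)$, breaking ties in a fixed way. Assign them consecutive left-open subintervals of $(0,1]$, of lengths $p(z)/n$. Let $Q(q)$ be the error of the site whose interval contains $q$. For an interval $I$, let $p^I(z)$ be $n$ times the length of the part of the interval of $z$ that lies in $I$. Then $Q$ is nonincreasing, $p^I\le p$, and $\mathbb Ep^I=|I|$. Moreover:

- the sites with $e_z(V)\ge Q(q)$ have $p$-mass at least $q$;
- a site with $e_z(V)>Q(q)$ has $p^{(0,q]}(z)=p(z)$;
- a site with $p^{(q,q']}(z)>0$ has $Q(q')\le e_z(V)\le Q(q)$.

Consider a call at level $\ell$, with earlier queries $V^1,\dots,V^{\ell-1}$. Set $p_1\equiv1$ and $Q_0\equiv t_0$. For $1\le i<\ell$, apply the construction to $(p_i,V^i)$ to obtain $Q_i$ and $p_i^I$, and put
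$$p_{i+1}=\tfrac23\,p_i+\tfrac43\,p_i^{(0,1/4]} .$$
This is a density, and $\frac23p_i\le p_{i+1}\le2p_i$.

Let $q_m=(1-2^{-m})/4$, so that $1/8=q_1<q_2<\dots<1/4$. The *target* of the call is
$$t=\max_{0\le i<\ell}Q_i(q_{\ell-i}).$$
The call *succeeds* if its answer satisfies $\|Y-h\|\le t-\ell$. Otherwise it *fails*.

**Lemma 4.** *Every call at level $D+1$ succeeds.*

*Proof.* Let $V$ be the median of $V^1,\dots,V^D$, and suppose $e_z(V)>t$. For more than half of the indices $i$, we have $e_z(V^i)>t\ge Q_i(1/4)$, and hence $p_{i+1}(z)=2p_i(z)$. Therefore
$$p_{D+1}(z)\ge2^{D/2}(2/3)^{D/2}\ge36K .$$
Since $p_{D+1}$ is a density, at most a $1/(36K)$ fraction of the sites have $e_z(V)>t$. By (6) and $t\ge t_0$, the answer is within $\alpha t+4\le t-(D+1)$ of $h$. ∎

### A.4 Failed Calls Enrich The Correct Bettors

Fix a call $C$ at level $\ell\le D$. For $\ell\le j\le D$, let $i_C(j)$ be the smallest index $i\in\{0,\dots,\ell-1\}$ that maximizes $Q_i(q_{j+1-i})$. Define densities
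$$f_{0,j}\equiv1,\qquad f_{i,j}=2^{j-i+3}\,p_i^{(q_{j-i},\,q_{j+1-i}]}\quad(1\le i<\ell).$$
These densities and $p_\ell$ are bounded by $2^{D+2}$. Give each market of level $j\ge\ell$ the weight
$$\pi_C(j,i,\omega)=\frac1{|\Omega|}\prod_{l=1}^{16}p_\ell(z_l)\times\begin{cases}4^{\ell-j}f_{i,j}(z_0),&i=i_C(j),\\ 2^{\ell-j}p_\ell(z_0),&\ell\le i<j,\\ 0,&\text{otherwise.}\end{cases}$$
By Lemma 2, the total weight satisfies
$$\sum\pi_C\le1.01\sum_{m\ge0}\big(4^{-m}+m2^{-m}\big)\le4 . \tag{7}$$

If $\ell<D$ and $C'$ is a child of $C$, then on all markets of level greater than $\ell$,
$$\pi_{C'}\le2^{21}\pi_C . \tag{8}$$
Indeed, the product over $l$ grows by at most $2^{16}$. For $i\ge\ell+1$, the last factor grows by at most $4$. The index $i_{C'}(j)$ equals either $i_C(j)$ or $\ell$. In the first case, the last factor grows by $4$. In the second case, it equals $4^{\ell+1-j}f_{\ell,j}(z_0)\le2^5\cdot2^{\ell-j}p_\ell(z_0)$.

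For each market, let $M_C$ be the wealth that $C$ returns to the correct bettor, divided by the wealth that $C$ received from that bettor.

**Lemma 5.** *If $C$ fails, then $\sum\pi_C\log_+M_C\ge r/100$.*

*Proof.* We use downward induction on $\ell$. By Lemma 4, only the first of the following two cases can occur when $\ell=D$.

*Case 1: at most $r/50$ children of $C$ fail.* Let $i=i_C(\ell)$ and $\underline t=Q_i(q_{\ell+1-i})$, so that $t_0\le\underline t\le t$. We use only the markets $(\ell,i,\omega)$, whose weights sum to at most $1.01$. In each such market of positive weight, the correct bettor's threshold depends only on $z_0$. By the definition of $f_{i,\ell}$, that threshold lies in $[\underline t,t]$.

Consider a round with query $V^\ell$, and let $x=Q_\ell(1/8)$. The child's target is $\max\{\underline t,x\}$. Suppose the child succeeds, so that
$$\|Y-h\|\le\max\{\underline t,x\}-\ell-1 . \tag{9}$$
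Then Lemma 3 applies to the correct bettors under consideration. The sites with $e_z(V^\ell)<x$ have $p_\ell$-mass at most $7/8$, and $(7/8)^{16}\le1/8$. Let $\theta$ be the $f_{i,\ell}$-mass of the sites $z_0$ whose threshold is at most $x-1$. Applying Lemma 2 to the two products in Lemma 3 gives
$$\sum_\omega\pi_C(\ell,i,\omega)\operatorname{pay}\ge\tfrac34\theta-0.03 .$$

Call the round *heavy* if $x\ge t+1$. In a heavy round, $\theta=1$. If the round is not heavy, (9) gives $\|Y-h\|\le t-\ell$. Fewer than half of the answers can satisfy this bound, since otherwise their median would satisfy it and $C$ would succeed. So at least $0.48r$ rounds are heavy and have a successful child.

A round with a failed child has weighted payoff at least $-1.01$. The weighted payoff summed over all rounds is therefore at least
$$(0.75\cdot0.48-0.03-1.01\cdot0.02)\,r\ge0.3\,r .$$
Since $\log(1+y/4)\ge y/4-1/16$ for $y\in\{-1,0,1\}$, we obtain
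$$\sum\pi_C\log_+M_C\ge\frac{0.3\,r}{4}-\frac{1.01\,r}{16}\ge\frac r{100}.$$

*Case 2: more than $r/50$ children of $C$ fail.* In a market of level greater than $\ell$,
$$M_C=\prod_{C'}\Big(1-\frac1r+\frac{M_{C'}}r\Big)\ge e^{-2}\prod_{C'}\max\Big\{1,\frac{M_{C'}}r\Big\},$$
where $C'$ ranges over the $r$ children. Taking logarithms and using (7), (8) and the induction hypothesis,
$$\begin{aligned}\sum\pi_C\log_+M_C&\ge-8+2^{-21}\sum_{C'\text{ fails}}\ \sum\pi_{C'}\log_+\frac{M_{C'}}r\\&\ge-8+\frac{r}{50\cdot2^{21}}\Big(\frac r{100}-4\log r\Big).\end{aligned}$$
For $r=2^{29}+1$, this is at least $-8+5r/200\ge r/100$. ∎

### A.5 The Number Of Backups

By (3), a round at level $j$ multiplies the total level-$j$ wealth held by that call by at most $1+r^{-D}$. If each child of a call multiplies the level-$j$ wealth it receives by at most $y\ge1$, then the call multiplies its level-$j$ wealth by at most $y^r$. So a call at level $1$ multiplies total wealth by at most $(1+r^{-D})^{r^D}\le e$. After $m$ iterations of the main loop, the total wealth is at most $e^mD^2|\Omega|(N+1)^{17}$.

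All calls at level $1$ have the same weights $\pi$. These satisfy $\pi\le1/|\Omega|$ and $1\le\sum\pi\le4$. Write $w$ for the wealth of the correct bettor in each market. By Jensen's inequality and $D\le N$,
$$\sum\pi\log w\le4\big(m+19\log(N+1)\big).$$

An iteration multiplies $w$ by $(1+M_C)/2\ge\max\{1,M_C\}/2$. If the first $m$ calls all fail, Lemma 5 therefore gives
$$\sum\pi\log w\ge m\,(r/100-3).$$
The two bounds force $m\le\log(N+1)$.

A successful call at level $1$ has $\|Y-h\|\le t_0-1$, and so $\|Y-J^*\|\le t_0$ and $\|TY-Y\|\le2t_0$. Hence the loop stops within $O(H)$ iterations, and its output is an $\epsilon$-solution by (2). Each iteration uses $r^D(H+1)+1$ backups. Since $2\log r/\log(4/3)<139.8$ and $H=O(L+\log D)$, the total is $O(K^{140}L^2)$.

### A.6 The Remaining Computation

**Lemma 6.** *All balanced vectors and wealth updates can be computed with $|\mathcal S|(KL)^{O(1)}$ operations in total.*

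*Proof. Balancing.* Normalize the level-$j$ wealth to sum to $1$. Let $\Phi=\sum_bw_bU_b$, which is convex, and let $\zeta=r^{-D}$. Define
$$\operatorname{gap}(V,R)=\frac1R\Big(\Phi(V)-\min_{\|V'-V\|\le R}\Phi(V')\Big).$$
We need $\operatorname{gap}(V,1)\le\zeta$. Let $E=\lceil\log_2(2N/\zeta)\rceil$. Since $U_b\ge\tau_b$ and $U_b(0)\le\tau_b+N$, we have $\operatorname{gap}(0,2^E)\le\zeta/2$.

Given $V$ and $R$, let $V^+$ minimize $\Phi$ over the box of radius $R/2$ around $V$, up to an error of $\frac{\zeta}{2E}\cdot\frac R2$. Let $\Phi_R$ be the minimum over the box of radius $R$. By convexity, the minimum over the smaller box is at most $(\Phi(V)+\Phi_R)/2$. The box of radius $R/2$ around $V^+$ lies inside the larger box. Therefore
$$\operatorname{gap}(V^+,R/2)\le\frac{\Phi(V^+)-\Phi_R}{R/2}\le\operatorname{gap}(V,R)+\frac\zeta{2E}.$$
After $E$ halvings we reach a balanced vector. All vectors visited have norm at most $2^E$.

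To compute $V^+$, let $\lambda_s$ be the total wealth of the bettors with $s\in\{s_1,\dots,s_{16}\}$, so that $\sum_s\lambda_s\le16$. Coordinates with $\lambda_s=0$ do not affect $\Phi$ and are left unchanged. On the other coordinates, use the Euclidean norm $(\sum_s\lambda_sV(s)^2)^{1/2}$.

In this norm, the smaller box lies within distance $4\cdot\frac R2$ of its center, and projection onto the box is coordinatewise clipping. The $s$-th coordinate of any subgradient of $\Phi$ has absolute value at most $\lambda_s$, so subgradients have dual norm at most $4$. The average of $m$ projected subgradient iterates therefore has error at most $16\cdot\frac R2/\sqrt m$ (Bubeck 2015, Theorem 3.2). So $m=(32E/\zeta)^2$ suffices, and one balanced vector costs $(KL)^{O(1)}$ subgradients.

*Subgradients and wealth.* To obtain a subgradient, it suffices to find, for each market and each $l$, the total wealth of the guesses for which the $l$-th term attains the maximum in $U_b$. Ties are broken by a fixed rule.

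Fix a market. In any round, the payoff of a guess $a$ is determined by $O(1)$ comparisons between real constants and expressions $\pm a_l$ or $\pm a_l\pm a_{l'}$. Since $a$ is integral, these can be rewritten as inequalities with integer constants of $O(E)$ bits, found by binary search. The wealth that a bettor holds in each active call is determined by its past payoffs.

There are $(KL)^{O(1)}$ rounds in total, and the dimension $17$ is fixed. So these inequalities partition the guesses into $(KL)^{O(1)}$ polytopes, on each of which all wealths are constant. We maintain this partition by splitting along each new inequality and discarding polytopes that contain no guess. For a subgradient, we temporarily refine it by $O(1)$ further inequalities.

In fixed dimension, the integer points of a rational polytope can be counted in polynomial time (Barvinok 1994). Thus each update or subgradient costs $(KL)^{O(1)}$ operations per market. There are at most $D^2|\Omega|\le|\mathcal S|K^{O(1)}$ markets. ∎

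The medians and clippings fit within the same bound. This completes the proof of Theorem 1. ∎

## Appendix B. Proof Of Theorem 2

Use $t_0=6/(1-\alpha)$, and define $\Lambda$, $N$ and $H$ from it as before, so that $H=O(L)$. Let $\delta=1/(36K)$ and $k=\lceil3/\delta\rceil$. Create one market for every $k$-tuple of sites, and in it one bettor for every guess in $\{0,\dots,N\}^k$. Each bettor has threshold $t_0$ and initial wealth $1$, and $U_b$ takes the maximum over all $k$ sites. Lemma 3 holds with the same proof.

In each round, let $V$ minimize $\sum_bw_bU_b$. A minimizer exists because this function is convex, piecewise linear and bounded below. Compute $Y=\mathrm{Look}(V)$, and stop if $\|TY-Y\|\le2t_0$. Otherwise, multiply each $w_b$ by $1+\operatorname{pay}_b(V,Y)/4$. By the choice of $V$, the total wealth never increases.

Let $x=Q(\delta)$, computed for the uniform density and the vector $V$. Inequality (6) gives $\|Y-h\|\le\max\{t_0,x\}-2$. If $x<t_0+1$, the algorithm stops. Otherwise, by Lemma 3, the average payoff of the correct bettors is at least $1-2(1-\delta)^k\ge3/4$. Their average log-wealth then rises by at least $3/16-1/16=1/8$.

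Their average wealth is at most $(N+1)^k$. By Jensen's inequality, there are at most $8k\log(N+1)+1=O(KL)$ rounds. Each round uses $O(L)$ backups. ∎

## Appendix C. Proof Of Theorem 3

Every transition distribution is a linear combination of those at $\mathcal D$, so it is supported on $\mathcal R$. We may therefore restrict the game to $\mathcal R$.

For a finite set of vectors of rank $d'$, Awerbuch and Kleinberg (2008) find $d'$ members of which every member is a combination with coefficients in $[-2,2]$. Their algorithm uses $\mathrm{poly}(d')$ operations and linear optimizations over the set. Apply it to the features at the states of $\mathcal R$, and let $P_1,\dots,P_{d'}$ be the corresponding transition distributions. Every transition distribution of the restricted game is at most $2\sum_iP_i$. So Assumption 1 holds with $K=2d$ and $\rho=\frac1{d'}\sum_iP_i$. (A basis of maximum volume has coefficients in $[-1,1]$, so the best constant is at most $d$.)

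A backup computes $\beta=\eta^\top V$ and solves, at each $s\in\mathcal R$, the matrix game with entries $g(s,u,v)+\alpha\,\phi(s,u,v)^\top\beta$. Theorem 1 now gives the stated bounds and a vector $V$ that satisfies (2) on $\mathcal R$.

Extend $V$ by setting $V(s)=TV(s)$ for $s\notin\mathcal R$. This is well defined because $TV$ depends only on the values on $\mathcal R$. Then (2) holds on all of $\mathcal S$, both for $V$ and for $TV$. So the greedy policies for $V$, together with the estimate $TV$, form an $\epsilon$-solution. At any state, both come from the one matrix game defined by $\beta=\eta^\top V$. ∎

## Appendix D. Proof Of Theorem 4

We split each transition distribution, in the manner of Nummelin (1978). Write $p=p^1+p^2$, where $p^1=\min\{p,\rho\}$ has mass $m_p\ge1/\kappa$. Let $T(V,Z)$ be the result of the sweep with
$$q(p)=p^1\cdot V+p^2\cdot Z .$$
For fixed $V$, this is a $(1-1/\kappa)$-contraction in $Z$. Let $FV$ be its fixed point. Since $T(J^*,J^*)=J^*$, we have $FJ^*=J^*$.

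First, $F$ is an $\alpha$-contraction. Let $y=\|FV-FV'\|$. As in (1), some transition distribution $p$ satisfies
$$y\le\alpha\big(m_p\|V-V'\|+(1-m_p)y\big).$$
This gives $y\le\|V-V'\|$, and substituting back gives $y\le\alpha\|V-V'\|$.

Second, suppose $|V-J^*|\le t+R\mathbf 1_B$ with $\rho(B)\le1/(4\kappa)$, and let $y=\|FV-J^*\|$. Since $p^1\le\rho$, some transition distribution $p$ satisfies
$$y\le m_pt+R\rho(B)+(1-m_p)y .$$
Hence $y\le t+R\rho(B)/m_p\le t+R/4$. This is inequality (5) for $F$.

The proof of Lemma 1 used only these properties. So the lemma holds with $F$ in place of $T$ and $\kappa$ in place of $K$. Run Algorithm 2 with this lookahead, keeping $T$ in the stopping test. The rest of Appendix A applies unchanged.

To evaluate $F$, iterate $Z\leftarrow T(V,Z)$ from $Z=0$. All vectors in the lookahead stay in $[0,N]^{\mathcal S}$, so $\lceil\kappa\log(N(H+1))\rceil$ sweeps give the accuracy $1/(H+1)$ that Lemma 1 allows. The total number of sweeps is $\kappa^{O(1)}L^3$. ∎

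## Appendix E. Proof Of Theorem 5

Rewards are not rescaled in this appendix. Let $m$ be an integer with $1\le m\le1/(2(1-\alpha))$, and put $W=2\lceil\log_2(2m^2)\rceil$ and $M=(m+1)W$.

**Lemma 7.** *Suppose that $\mathcal P$ contains distributions $p_{\ell,a}$, and that $\mathcal S$ has a partition into sets $B_{\ell,a}$, for $0\le\ell\le m$ and $1\le a\le W$, such that*
$$p_{\ell,a}(B_{\ell,a})\ge1-(1-\alpha)/16 .$$
*Then every algorithm that is correct for $\mathcal P$ needs at least $m$ sweeps in the worst case.*

*Proof. The game.* Draw independent uniform keys $Z_0,\dots,Z_m\subset\{1,\dots,W\}$, each of size $W/2$. A state in $B_{0,a}$ has a single action pair, with reward $\mathbf 1[a\in Z_0]$ and transition $p_{0,a}$.

A state in $B_{\ell,a}$ with $\ell\ge1$ has reward zero. There the maximizer chooses a set $X$. Every set of size $W/2+1$ is allowed, and the set $Z_{\ell-1}$ is also allowed if $a\in Z_\ell$. The minimizer chooses an ordering of $\{1,\dots,W\}$. The transition is $p_{\ell-1,a'}$, where $a'$ is the first element of $X$ in that ordering. Ordering by increasing continuation value is a dominant action, so a sweep returns
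$$\alpha\max_X\min_{a'\in X}q(p_{\ell-1,a'}) \tag{10}$$
at this state.

*The value reveals the last key.* Let $\hat J=\alpha^\ell\mathbf 1[a\in Z_\ell]/(1-\alpha)$ on $B_{\ell,a}$. If each $p_{\ell,a}$ were supported on $B_{\ell,a}$, then $\hat J$ would satisfy the Bellman equation. The hypothesis therefore gives $\|T\hat J-\hat J\|\le1/16$, and so $(1-\alpha)\|\hat J-J^*\|\le1/16$. Since $\alpha^m\ge1/2$, an output with $(1-\alpha)\|V-J^*\|\le1/8$ determines $Z_m$.

*Sweeps reveal one key at a time.* In a given sweep, let $y$ be the $(W/2+1)$-st largest of the numbers $q(p_{\ell-1,a'})$. Expression (10) equals the default answer $\alpha y$ unless $Z_{\ell-1}=\{a':q(p_{\ell-1,a'})>y\}$.

Consider an algorithm that makes at most $m-1$ sweeps, and fix its random choices. Run it against a simulated oracle that, in sweep $i$, answers truthfully on the layers $\ell\le i$ and gives the default answers on the other layers. Its $i$-th query then depends only on $Z_0,\dots,Z_{i-1}$. So for each $\ell>i$, the answers on layer $\ell$ are wrong with probability at most
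$$\binom W{W/2}^{-1}\le2^{-W/2}\le\frac1{2m^2}.$$
The simulated output is independent of $Z_m$, so it identifies $Z_m$ with at most the same probability. By a union bound, the real run identifies $Z_m$ with probability at most $(m(m-1)+1)/(2m^2)\le1/2$. Hence the algorithm is not correct. ∎

**Part (a).** Point masses satisfy the hypothesis of Lemma 7 whenever $M\le K$. We may therefore take $m$ of order $\min\{1/(1-\alpha),K/\log K\}$.

**Part (b).** Let $\kappa=\kappa(\mathcal P)$ and $m=\lfloor1/(2(1-\alpha))\rfloor$. Choose $p_1\in\mathcal P$ arbitrarily. Given $p_1,\dots,p_{i-1}$ with $i\le M$, the definition of $\kappa$ provides $p_i\in\mathcal P$ whose overlap with their average is at most $1/\kappa$. Consequently $\operatorname{ov}(p_i,p_j)\le M/\kappa$ for all $i\ne j$.

Assign each state to the set $B_i$ for which $p_i(s)$ is largest, breaking ties arbitrarily. Then
$$1-p_i(B_i)\le\sum_{j\ne i}\operatorname{ov}(p_i,p_j)\le\frac{M^2}\kappa=O\big(\kappa^{-1/2}\log^2\kappa\big).$$
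For large $\kappa$, this is at most $\kappa^{-1/4}/16\le(1-\alpha)/16$. Lemma 7 completes the proof. ∎
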